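\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde O}

\title{Computing the value of a finite horizon control problem:\\
optimal order and nearly optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider finite horizon optimal control problems with $d$ state variables, controls in the cube $[0,1]^m$, and bounded data of class $C^r$ in state, control and time. Here $1\le r\le2$, with $r=1$ meaning Lipschitz and $r=2$ meaning $C^{1,1}$. We introduce a fully discrete method with the same step $k$ in all the variables and prove an error bound $O(k^r)$, uniformly for initial states in a bounded set. No convexity is assumed, and no regularity of the value function or of the optimal controls. We then give a deterministic algorithm that computes the value at one given initial state with error $\varepsilon$. It uses $O(\varepsilon^{-(d+m+1)/r})$ evaluations of the data and, up to a power of $\log(1/\varepsilon)$, the same number of exact real operations. Every deterministic algorithm needs this order of evaluations. The constants and the power of the logarithm depend on the dimensions.
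\end{abstract}

\section{Introduction}
Dynamic programming describes the globally optimal cost of a nonlinear control problem through a Hamilton--Jacobi--Bellman (HJB) equation. However smooth the data are, the value function may have kinks and the optimal controls may chatter. For this reason the general error bounds for grid-based methods are of low order, and they do not tell us how much work a given accuracy really requires.

In this paper we determine that amount of work for deterministic algorithms, up to a logarithmic factor. Let the state have dimension $d$, let the control range over $[0,1]^m$, and let the data be bounded and of class $C^r$ in all their arguments, $1\le r\le 2$. We construct a fully discrete method of order $r$ whose time step equals its mesh size (Theorem~\ref{th:error}). In particular, it is of second order for $C^{1,1}$ data, also at the kinks of the value function. We then show that the optimal cost from a given initial state can be computed with error $\varepsilon$ in
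\[
O\big(\varepsilon^{-(d+m+1)/r}\,\log^{c}(1/\varepsilon)\big)
\]
real operations (Theorem~\ref{th:cost}), and that the exponent cannot be lowered (Theorem~\ref{th:lower}). Thus finding the global optimum costs hardly more than reading the data at the necessary resolution. The algorithm returns the optimal cost, not a control.

For the semi-Lagrangian method with time step $h$ and mesh size $k$, the classical bound is $O(\sqrt h+k/\sqrt h)$, see \cite{FG}. The temporal error is $O(h)$ under semiconcavity \cite{SAF}, and of higher order under assumptions on the optimal controls \cite{FF}. The inverse of the time step also appears in the bounds for max-plus finite elements \cite{AGL}. Our starting point is the work of de Frutos and Novo \cite{FN23,FN26}, whose aim is to remove this factor. In \cite{FN26} a bound $O(h+k)$ is stated for Lipschitz data, under a convexity assumption and with a constant that depends on the computed controls; see Remark~\ref{rem:sl} on this point. The related bound in \cite{AM} contains the oscillation of the control. First order bounds are also available for minimum time problems under additional regularity \cite{AL}, and in the $L^1$ norm for classes of convex Hamiltonians \cite{BC}. Even a bound $O(h+k)$ leads to $\varepsilon^{-(d+1)}$ nodes, with a minimization over the controls at each of them. Matching complexity bounds were obtained in \cite{CT89,CT91} for discrete time stochastic problems with Lipschitz transition densities. We know of no published counterpart for deterministic problems in continuous time, where there is no smoothing and the number of time steps grows with the accuracy.

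We avoid the accumulation of interpolation errors by not marching in time. As in \cite{Vinter,LHPT}, the value is the largest bound certified by a subsolution. We represent subsolutions as envelopes of paraboloids. This gives a new Hamiltonian that is strongly convex in the momentum, so that averaging a merely Lipschitz subsolution produces an error of second order. Such envelopes go back to \cite{LL}, their use with a time dependent opening to \cite{BJ,Barles}, and the averaging of subsolutions in error analysis to \cite{Krylov}. The discrete problem is solved from coarse to fine grids, as in \cite{CT91}. A truncation argument shows that each grid needs only a small correction. We find it with a variant of Sherman's method \cite{Sherman}, which takes about $1/k$ iterations. These iterations share a single search over the controls, by means of a butterfly scheme \cite{CDY} with the positive recombination of \cite{LiLy}.

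In Section 2 we state the problem and reduce it to a periodic one. Section 3 defines the method and Section 4 bounds its error. Section 5 contains the upper and lower bounds for the cost. The averaging estimates and the linear programming solver are left to two appendices.

\section{Model problem and preliminary results}
Let $d,m\ge1$ and $U=[0,1]^m$. For a measurable control $u:[t,T]\to U$ we consider
\[
\dot y(s)=f(y(s),u(s),s),\qquad y(t)=x\in\R^d,
\]
and, for $\lambda\ge0$, the value
\[
v(x,t)=\inf_u\Big\{\int_t^T L(y(s),u(s),s)e^{-\lambda(s-t)}\,ds+g(y(T))e^{-\lambda(T-t)}\Big\}.
\]
We fix $r\in[1,2]$ and $M_0>0$ and make the following assumption.
\begin{itemize}
\item[(A)] The functions $f,L,g$ are bounded and Lipschitz in all their arguments. If $r>1$, their first derivatives are H\"older continuous with exponent $r-1$. All these bounds and constants are at most $M_0$, and $|x|\le M_0$.
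\end{itemize}
Control sets that are smooth images of a cube, such as balls, spheres and simplices, are included by composition.

The letters $C,c$ denote positive constants that depend only on $d,m,r,\lambda,T-t$ and $M_0$. An algorithm may evaluate the data at points of its choice. Arithmetic operations on real numbers, comparisons and elementary functions are exact and have unit cost.

\begin{lemma}\label{le:normal}
Assume {\rm(A)}, and let $n_*\ge128$ be a power of two. From $O(n_*^{d+m+1})$ values of the data one can construct a problem on $[-1/2,1/2]$, with no final cost and no discount, that has the following properties for some constant $M\ge1$.
\begin{itemize}
\item[(a)] Its dynamics and running cost are $1$-periodic in every variable and vanish for $1/16\le|s|\le1/2$.
\item[(b)] They and their first derivatives are bounded by $M$ and can be evaluated in $O(\log n_*)$ operations. The first derivatives are Lipschitz with constant $K=Mn_*^{2-r}$.
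\item[(c)] Its optimal cost from a fixed multiple of $x$ differs from $v(x,t)$ by at most $Cn_*^{-r}$.
\end{itemize}
\end{lemma}
\begin{proof}
Rescale the state so that all the trajectories starting in $|x|\le M_0$ stay in $[-1/4,1/4]^d$. Multiply the data by a smooth cutoff that equals one on this cube and is supported in $(-1/2,1/2)^d$, and extend them periodically. Replace each $u_l$ by $\sin^2\pi u_l$.

Let $\vartheta$ be smooth, with $\vartheta=t$ for $s\le-1/20$, $\vartheta=T$ for $s\ge0$ and $\vartheta'>0$ in between. Let $b$ be smooth, supported in $[0,1/20]$, with integral one. As dynamics and running cost take
\[
\vartheta'(s)f(y,u,\vartheta(s)),\qquad
\vartheta'(s)e^{-\lambda(\vartheta(s)-t)}L(y,u,\vartheta(s))+b(s)e^{-\lambda(T-t)}g(y),
\]
extended periodically from $|s|\le1/2$. None of these changes affects the optimal cost.

Finally, replace each function by the tensor product quadratic B-spline whose coefficients are its values on the grid of step $1/n_*$. This local positive operator reproduces affine functions, so its error is $O(n_*^{-r})$, and (c) follows from Gronwall's lemma. The first and second derivatives of the spline are averages of first and second difference quotients, which gives (b). The support in $s$ grows by at most $3/(2n_*)<1/16-1/20$, which gives (a).
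\end{proof}

From now on $f$, $L$ and $x$ refer to the problem of Lemma~\ref{le:normal}. Constants never depend on $K$, and $\tO$ hides a fixed power of $\log n_*$. Let $V(y,s)$, $|s|\le1/2$, be the value function of this problem, and put
\[
a^*=V(x,-1/8),\qquad P=Me^M .
\]
Then $|V|\le M$, and $V$ is $P$-Lipschitz in $y$ and $C$-Lipschitz in $s$. Moreover $V=0$ for $s\ge1/16$, and $V(x,s)=a^*$ for $s\le-1/16$.

\section{Fully discrete approximation}
Let $Q=\{p\in\R^d:|p|_\infty\le P+1\}$, $A=2M+2$ and
\[
\mu(s)=c_0K^{-1}e^{As},
\]
where $c_0$ is so small that $K\mu(s)(1+|p|)\le1$ for $|s|\le1/2$ and $p\in Q$. We fix two $1$-periodic $C^2$ functions. The first, $\kappa>0$, equals $\mu'$ on $[-1/4,1/4]$, and $K\kappa$ does not depend on $K$. The second, $\omega\ge0$, vanishes for $|s|\le1/8$ and equals one for $1/6\le|s|\le1/2$. For $\zeta=(z,s)$ with $|s|\le1/2$ and a large constant $B$, define
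\begin{align*}
H_u(\zeta,p)&=\tfrac12\kappa(s)|p|^2-p\cdot f(z+\mu(s)p,u,s)-L(z+\mu(s)p,u,s)-B\omega(s),\\
\beta(\zeta)&=-\frac{A}{2\kappa(s)}\,{\rm dist}(z,x+\Z^d)^2-B\sin^2\pi(s+\tfrac18),\\
\gamma(\zeta)&=B\sin^2\pi(s-\tfrac18).
\end{align*}
We extend these functions periodically in $s$. The terms containing $B$ only serve to close the problem periodically in time.

For $|s|\le1/16$ and $p\in Q$, the Hessian of $H_u$ in $p$ is almost everywhere at least
\[
\big(A\mu-2M\mu-\mu^2K(1+|p|)\big)I\ge\mu I .
\]
For the other values of $s$ it equals $\kappa I$. Together with Lemma~\ref{le:normal}(b) this gives, for $p\in Q$,
\begin{equation}\label{H1}
\frac cK\,I\le\nabla_p^2H_u\le\frac CK\,I,\qquad |\nabla_\zeta H_u|+|\nabla_pH_u|\le C,
\end{equation}
and the following bounds for Lipschitz constants:
\begin{equation}\label{H2}
{\rm Lip}_\zeta\nabla_\zeta H+{\rm Lip}_u\nabla_uH\le CK,\qquad
{\rm Lip}_p\nabla_\zeta H+{\rm Lip}_u\nabla_pH\le C .
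\end{equation}

Let $\varphi$ be a periodic Lipschitz function of $\zeta$, let $a\in\R$ and let $e\in\R$. We call the pair $(\varphi,a)$ \emph{$e$-feasible} if, for almost every $\zeta$ and every $u$,
\begin{equation}\label{feas}
-\partial_s\varphi+H_u(\zeta,\nabla_z\varphi)\le e,\qquad
|\nabla_z\varphi|_\infty\le P+e,\qquad
\beta+a-e\le\varphi\le\gamma+e .
\end{equation}
\emph{Feasible} means $0$-feasible. For $e\le1$ these constraints are convex in $(\varphi,a)$.

Let $n\ge8$ be a power of two and $k=1/n$. Let $\cG=\{\zeta_i\}$ be the periodic grid with $n^{d+1}$ nodes, and let $U_k=\{0,k,\dots,1-k\}^m$. We denote by $D=(D_z,D_s)=(D_1,\dots,D_{d+1})$ the Fourier differentiation matrices on $\cG$. They are circulant, skew-symmetric, and exact on trigonometric polynomials of degree less than $n/2$ in each variable. In one dimension their nonzero entries are $\pi(-1)^{i-j}\cot(\pi(i-j)/n)$. Hence
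\[
\Lambda:=1+\sum_{l}\|D_l\|_\infty\le Cn\log n .
\]
For a nodal vector $Y$, the pair $(Y,a)$ is \emph{discretely $e$-feasible} if \eqref{feas} holds at all the nodes and for all $u\in U_k$, with $(\varphi,\nabla_z\varphi,\partial_s\varphi)$ replaced by $(Y,D_zY,D_sY)$. The fully discrete approximation is the value of a convex program:
\begin{equation}\label{scheme}
v_k(x)=\sup\{a:\ (Y,a)\ \text{is discretely feasible for some }Y\}.
\end{equation}
It is motivated by the following characterization of the optimal cost.

\begin{theorem}\label{th:dual}
If the constant $B$ is large enough, then:
\begin{itemize}
\item[(i)] there is a Lipschitz function $\varphi^*$ such that $(\varphi^*,a^*)$ is feasible;
\item[(ii)] if $\varphi\in C^1$ and $(\varphi,a)$ is feasible, then $a\le a^*$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Define
\[
w(z,s)=\max_{y\in\R^d}\Big\{V(y,s)-\frac{|y-z|^2}{2\mu(s)}\Big\}.
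\]
Then $|w|\le M$, and $w$ is periodic and $P$-Lipschitz in $z$. It is $C$-Lipschitz in $s$, because maximizers satisfy $|y-z|\le2\mu P$.

Suppose that $w$ is differentiable at $(z,s)$, with $|s|<1/4$, and let $y$ be a maximizer. Then $p:=\nabla_zw(z,s)=(y-z)/\mu(s)$. Let $y(\cdot)$ be the trajectory from $(y,s)$ with a constant control $u$. The dynamic programming principle gives, for $\sigma\ge s$,
\[
V(y,s)\le\int_s^\sigma L(y(s'),u,s')\,ds'+w(z,\sigma)+\frac{|y(\sigma)-z|^2}{2\mu(\sigma)},
\]
with equality at $\sigma=s$. Differentiating at $\sigma=s$ we get
\[
0\le L(y,u,s)+\partial_sw+p\cdot f(y,u,s)-\tfrac12\mu'|p|^2 .
\]
Since $y=z+\mu p$, this implies $-\partial_sw+H_u(\zeta,p)\le0$.

Put $\varphi^*=\chi(s)w$, where $0\le\chi\le1$ is smooth, equals one on $[-1/4,1/4]$ and vanishes near $\pm1/2$. For $|s|\ge1/4$ we have $f=0$, $L=0$ and $\omega=1$, so the first constraint holds there if $B$ is large. The second constraint is clear.

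For $1/16\le s\le1/2$ we have $\varphi^*=0\le\gamma$. For the other values of $s$ we have $\gamma\ge B\sin^2(\pi/16)\ge M\ge\varphi^*$ if $B$ is large. For $-1/4\le s\le-1/16$ we take $y\in x+\Z^d$ in the definition of $w$ and use $A/\kappa=1/\mu$ to get $\varphi^*\ge a^*+\beta$. For the other values of $s$ we have $\beta\le-B\sin^2(\pi/16)\le-2M$, and the same inequality holds.

(ii) For $|s|\le1/8$ consider the Lipschitz function
\[
W(y,s)=\min_{z\in\R^d}\Big\{\varphi(z,s)+\frac{|y-z|^2}{2\mu(s)}\Big\}.
\]
The last constraint in \eqref{feas} gives $W(x,-1/8)\ge a$ and $W(\cdot,1/8)\le0$. Take any control, and let $y(\cdot)$ be its trajectory from $(x,-1/8)$. Fix $s$, let $z$ be a minimizer for $(y(s),s)$, and put $p=\nabla_z\varphi(z,s)=(y(s)-z)/\mu(s)$. The function $\sigma\mapsto\varphi(z,\sigma)+|y(\sigma)-z|^2/(2\mu(\sigma))$ touches $W(y(\sigma),\sigma)$ from above at $\sigma=s$. Therefore, for almost every $s$,
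\[
\frac d{ds}W(y(s),s)=\partial_s\varphi-\tfrac12\mu'|p|^2+p\cdot f(y(s),u(s),s)\ge-L(y(s),u(s),s).
\]
Integrating over $[-1/8,1/8]$ we see that the cost of the control is at least $a$.
\end{proof}

\section{Error analysis of the method}
Throughout this section and the next we write $\delta=Kk^2$. Small violations of the constraints can be removed with the help of the pair
\[
\varphi^\circ=(M+1)(\sin2\pi s-1)-1,\qquad a^\circ=-2M-4 .
\]
We enlarge $B$, if necessary, so that $B\ge2\pi(M+1)+1$.

\begin{lemma}\label{le:slater}
The pair $(\varphi^\circ,a^\circ)$ is feasible. If $(\varphi,a)$ is $e$-feasible and $0\le e\le1$, then
\[
\Big(\frac{\varphi+e\varphi^\circ}{1+e},\ \frac{a+ea^\circ}{1+e}\Big)
\]
is feasible. The same holds for discrete feasibility.
\end{lemma}
\begin{proof}
For $|s|\le1/6$ we have $\partial_s\varphi^\circ\ge M+1$ and $H_u(\zeta,0)\le M$. For $1/6\le|s|\le1/2$ we have $H_u(\zeta,0)=-B$. Moreover $P\ge1$, $\beta\le0\le\gamma$ and $-2M-3\le\varphi^\circ\le-1$. Thus $(\varphi^\circ,a^\circ)$ is $(-1)$-feasible. It is also discretely $(-1)$-feasible, since $D$ is exact on $\varphi^\circ$. The conclusion follows by convexity.
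\end{proof}

Let $\rho$ be the product, over the $d+1$ variables, of the Jackson kernels
\[
c_n\Big(\frac{\sin(\pi n\xi/4)}{\sin\pi\xi}\Big)^4,
\]
normalized to have integral one over a period. It is a nonnegative trigonometric polynomial of degree $n/2-2$ in each variable. We pass from functions to nodal vectors, and back, by
\[
(S\varphi)_i=(\rho*\varphi)(\zeta_i),\qquad
(JY)(\zeta)=k^{d+1}\sum_i\rho(\zeta_i-\zeta)Y_i .
\]
The next lemma is proved in Appendix A. It does not require a bound for any second derivative of $\varphi$.

\begin{lemma}\label{le:transfer}
There is a constant $C_0$ with the following properties.
\begin{itemize}
\item[(i)] If $(\varphi,a)$ is feasible, then $(S\varphi,a)$ is discretely $C_0\delta$-feasible.
\item[(ii)] If $(Y,a)$ is discretely $e$-feasible and $0\le e\le1$, then $(JY,a)$ is $(e+C_0\delta)$-feasible.
\end{itemize}
\end{lemma}

\begin{theorem}\label{th:error}
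Assume {\rm(A)} and apply the method \eqref{scheme} to the problem of Lemma~\ref{le:normal}, with $k=1/n_*$. If $k\le c$, then for every initial state with $|x|\le M_0$ the result satisfies
\[
|v_k(x)-v(x,t)|\le Ck^r .
\]
\end{theorem}
\begin{proof}
Here $\delta=Mk^r$, so we may assume $e:=C_0\delta\le1$. By Theorem~\ref{th:dual}(i) and Lemma~\ref{le:transfer}(i), the pair $(S\varphi^*,a^*)$ is discretely $e$-feasible. Lemma~\ref{le:slater} gives
\[
v_k(x)\ge\frac{a^*+ea^\circ}{1+e}\ge a^*-C\delta .
\]
Conversely, let $(Y,a)$ be discretely feasible. Then $(JY,a)$ is $e$-feasible and $JY$ is smooth. Lemma~\ref{le:slater} and Theorem~\ref{th:dual}(ii) give $(a+ea^\circ)/(1+e)\le a^*$, and hence $a\le a^*+C\delta$. We conclude with Lemma~\ref{le:normal}(c).
\end{proof}

\begin{remark}\label{rem:sl}
For $r=1$ we obtain first order in time and space, as sought in \cite{FN26}, but for a different method. The change of method is necessary, because the semi-Lagrangian scheme with linear interpolation contains the upwind scheme. Take $d=1$, $\lambda=0$, $L=0$, and let $f=1/2$ and $g(y)=|y|$ on a large interval. Take $h=k=(T-t)/N$ with $N$ even, and the mesh $k\Z$. At $x=-(T-t)/2$ the value is zero, while the scheme returns $k\,\E|Z-N/2|$, where $Z$ is binomial with parameters $N$ and $1/2$. The error is of order $\sqrt k$, although the control plays no role. So the bound $O(h+k)$ stated in \cite{FN26} needs further hypotheses. We do not use it.
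\end{remark}

\section{Computational cost}
The program \eqref{scheme} has about $n^{d+m+1}$ constraints, and we want to reach its accuracy at a comparable cost. The tool is the following lemma, proved in Appendix B.

\begin{lemma}\label{le:lp}
Let $n\le n_*$, and let $\Xi\subset[0,1]^{\cG}$ be a nonempty product of closed intervals. Let $\nu$ range over $\tO(n^{d+1})$ indices, each attached to a node $i(\nu)$, with at least one index for every node. Let
\[
F(\xi)=\max_{\nu,\ u\in U_k}\big\{c_{\nu,u}+\Lambda^{-1}\,b_{\nu,u}\cdot(D\xi)_{i(\nu)}\big\},
\]
where $c_{\nu,u}\in\R$, $b_{\nu,u}\in[-1,1]^{d+1}$ and $|b_{\nu,u}-b_{\nu,u'}|_\infty\le C|u-u'|_\infty$. For any fixed $c>0$, a point $\xi\in\Xi$ with $F(\xi)\le\min_\Xi F+c/\Lambda$ can be computed in $\tO(n^{d+m+1})$ operations.
\end{lemma}

The accuracy $1/\Lambda$ is only about $k$. It is enough because we shall solve for a correction of size $O(\delta)$.

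\begin{lemma}\label{le:refine}
There are constants $C_1$ and $\delta_0$ such that the following holds for every fixed positive integer $E$. Let $n\le n_*$, $\delta\le\delta_0$ and $R=E\delta$. Suppose we are given a feasible pair $(\varphi_0,a_0)$, where $\varphi_0$ is a trigonometric polynomial of degree less than $n/2$ in each variable and $a_0\ge a^*-R$. Then in $\tO(n^{d+m+1})$ operations we can compute a feasible pair $(\varphi_1,a_1)$, where $\varphi_1$ is again such a polynomial and
\[
a_1\ge a^*-C_1\delta .
\]
The operation count depends on $E$, but $C_1$ and $\delta_0$ do not.
\end{lemma}
\begin{proof}
\emph{Step 1. A small correction suffices.} The function $\varphi^*$ may be far from $\varphi_0$, so we truncate it:
\[
\psi=\max\{\varphi_0,\ \min\{\varphi^*,\varphi_0+R\}\}.
\]
Almost everywhere, the gradient of $\psi$ is that of $\varphi_0$ or that of $\varphi^*$. Hence $\psi$ satisfies the first two constraints in \eqref{feas} with $e=0$, since they involve only the gradient. Moreover
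\[
\psi\le\max\{\varphi_0,\varphi^*\}\le\gamma,\qquad
\psi\ge\beta+\min\{a^*,a_0+R\}=\beta+a^* .
\]
Thus $(\psi,a^*)$ is feasible, and $0\le\psi-\varphi_0\le R$. Compute $Y^0=S\varphi_0$ by the fast Fourier transform (FFT). Since $S$ is an average,
\[
S\psi=Y^0+R\xi^*\quad\text{for some }\xi^*\in[0,1]^{\cG}.
\]
By Lemma~\ref{le:transfer}(i), the pair $(S\psi,a^*)$ is discretely $C_0\delta$-feasible.

\emph{Step 2. Linear constraints.} For $\xi\in[0,1]^{\cG}$ write $Y=Y^0+R\xi$ and $p_i=(D_zY)_i$. Then $|p_i-(D_zY^0)_i|_\infty\le\Lambda R$. The set
\[
Q_i=\{q\in Q\cap Kk\Z^d:\ |q-(D_zY^0)_i|_\infty\le\Lambda R+Kk\}
\]
has $O(\log^dn)$ points, because $\Lambda R\le CEKk\log n$. Let $F_0(\xi)$ be the maximum of the affine functions
\[
-(D_sY)_i+H_u(\zeta_i,q)+\nabla_pH_u(\zeta_i,q)\cdot(p_i-q)
\qquad\text{and}\qquad \pm(p_i)_l-P,
\]
over all nodes $i$, all $q\in Q_i$, $u\in U_k$ and $1\le l\le d$. For $a\in\R$ let
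\[
\Xi_a=\{\xi\in[0,1]^{\cG}:\ \beta+a-C_0\delta\le Y\le\gamma+C_0\delta\ \text{ at the nodes}\}.
\]
We take $\delta_0$ so small that $(C_0+1)\delta_0\le1$. Convex functions lie above their tangent planes, so
\begin{equation}\label{star}
F_0(\xi^*)\le C_0\delta,\qquad \xi^*\in\Xi_a\quad\text{for all }a\le a^* .
\end{equation}
Conversely, suppose that
\begin{equation}\label{accept}
\xi\in\Xi_a,\qquad F_0(\xi)\le(C_0+1)\delta .
\end{equation}
Then $p_i\in Q$. Rounding its coordinates towards zero gives $q\in Q_i$ with $|p_i-q|_\infty\le Kk$. By \eqref{H1}, at $p_i$ the function $H_u(\zeta_i,\cdot)$ exceeds its tangent plane at $q$ by at most $CK^{-1}(Kk)^2=C\delta$. Therefore $(Y,a)$ is discretely $C_2\delta$-feasible, with $C_2$ independent of $E$.

\emph{Step 3. The computation.} By \eqref{H1} and \eqref{H2}, there is a constant $C_3$ such that $F_0/(C_3R\Lambda)$ has the form required in Lemma~\ref{le:lp}. Since $R=E\delta$, that lemma minimizes $F_0$ over $\Xi_a$ up to an error $\delta$. We apply it for each $a=a_0+j\delta$, $0\le j\le E$, with $\Xi_a\ne\emptyset$. We evaluate $F_0$ at the result, and keep the largest $a$ for which \eqref{accept} holds. All this takes $\tO(n^{d+m+1})$ operations.

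By Theorem~\ref{th:dual}(ii) we have $a_0\le a^*\le a_0+R$, so one of the candidates lies in $(a^*-\delta,a^*]$. By \eqref{star} it is accepted. Hence the retained pair $(Y,a)$ has $a>a^*-\delta$. By Lemma~\ref{le:transfer}(ii), the pair $(JY,a)$ is $e$-feasible with $e=(C_2+C_0)\delta$, and $e\le1$ if $\delta_0$ is small. Lemma~\ref{le:slater} turns it into a feasible pair $(\varphi_1,a_1)$ with
\[
a_1\ge a^*-\delta-e(a^*-a^\circ)\ge a^*-C_1\delta. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:cost}
Assume {\rm(A)}. There is a deterministic algorithm that, given $x$ and $0<\varepsilon\le1/2$, returns a number within $\varepsilon$ of $v(x,t)$. It uses at most $C\varepsilon^{-(d+m+1)/r}$ values of $f,L,g$, and at most
\[
C\,\varepsilon^{-(d+m+1)/r}\log^{c}(1/\varepsilon)
\]
real operations.
\end{theorem}
\begin{proof}
Let $n_*$ be a power of two comparable to a large multiple of $\varepsilon^{-1/r}$, and apply Lemma~\ref{le:normal}. No further values of the original data are needed.

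Let $n_0\ge8$ be the least power of two with $K/n_0^2\le\delta_0$. Then $n_0\le n_*$, because $K/n_*^2=Mn_*^{-r}$ is small. Also $K/n_0^2\ge\min\{\delta_0/4,1/64\}$. We can therefore fix a constant integer $E\ge4C_1$ with $EK/n_0^2\ge M-a^\circ$.

Start from $(\varphi^\circ,a^\circ)$ and apply Lemma~\ref{le:refine} for $n=n_0,2n_0,\dots,n_*$. Its hypothesis holds for $n_0$ by the choice of $E$. It is preserved because doubling $n$ divides $\delta$ by four and $E\ge4C_1$. By Theorem~\ref{th:dual}(ii), the last number $a_1$ satisfies
\[
0\le a^*-a_1\le C_1Mn_*^{-r}.
\]
Lemma~\ref{le:normal}(c) gives the required accuracy, and the total cost is $\tO(n_*^{d+m+1})$.
\end{proof}

The matching lower bound follows from the usual argument with bump functions, see \cite{Novak}. Here the bumps have to be placed along a whole trajectory.

\begin{theorem}\label{th:lower}
Let $\varepsilon\le c$. Suppose that a deterministic algorithm returns $v(0,t)$ with error at most $\varepsilon$ for all data satisfying {\rm(A)}. Then, for some such data, it evaluates them at no fewer than $c\,\varepsilon^{-(d+m+1)/r}$ points. This holds even if the evaluations also return derivatives.
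\end{theorem}
\begin{proof}
After rescaling time we may take $[t,T]=[0,1]$. Let $b_1,\dots,b_d$ be smooth functions with integral one and disjoint supports in $(0,1/2)$. Consider the data
\[
f(y,u,s)=c_1u_1\,(b_1(s),\dots,b_d(s)),\qquad L=0,\qquad g=0,
\]
where $c_1$ is small enough for (A). Every point of $[0,c_1]^d$ can be reached from the origin at time $1/2$, and afterwards the state does not move. The value is zero.

Divide $[0,c_1]^d\times U\times[1/2,1]$ into $n^{d+m+1}$ equal boxes. They form $n^{d+m}$ columns in the time direction. Suppose that the algorithm uses at most $n^{d+m+1}/2$ points for these data. Then some column contains at least $n/2$ boxes with no such point in their interior.

In each of these boxes subtract from $L$ a rescaled copy of a fixed smooth nonnegative bump, supported in the interior and of height $c_2n^{-r}$ at the centre. For small $c_2$ the new data satisfy (A), and the algorithm returns the same number. But we can steer the state to the centre of the column and then hold the control at the centre of the column. So the new value is at most $-c_3n^{-r}$. It follows that $2\varepsilon\ge c_3n^{-r}$, which fails if $n$ is the integer part of a small multiple of $\varepsilon^{-1/r}$.
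\end{proof}

\begin{remark}
Theorem~\ref{th:lower} also shows that the order in Theorem~\ref{th:error} is optimal among methods that use $O(k^{-(d+m+1)})$ values of the data. Theorem~\ref{th:error} is uniform in the initial state, whereas the operation count in Theorem~\ref{th:cost} is for one initial state. We do not prove that the whole value function, or a nearly optimal control, can be obtained at the same cost. The lower bound uses time dependent data and concerns deterministic algorithms only. We have made no attempt to keep the constants or the power of the logarithm small.
\end{remark}

\appendix
\section{Averaging bounds}
\begin{proof}[Proof of Lemma~\ref{le:transfer}]
Since $\rho*\varphi$ has degree less than $n/2$ in each variable, $DS\varphi=S\nabla\varphi$. Since $D$ is skew-symmetric and exact on the translates of $\rho$, we also have $\nabla JY=JDY$.

Both $S$ and $J$ compute, at a point $\zeta$, the expectation of their argument at $\zeta+\eta$, where $\eta\in[-1/2,1/2]^{d+1}$ is random and
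\begin{equation}\label{mom}
|\E\eta|+\E|\eta|^2\le Ck^2 .
\end{equation}
For $S$ this is the symmetry and the classical second moment bound of the Jackson kernel. For $J$, note that the rectangle rule is exact on the products of $\rho$ with $1$, $\sin2\pi\eta_l$ and $\cos2\pi\eta_l$. So the weights sum to one, $\E\sin2\pi\eta_l=0$ and $\E(1-\cos2\pi\eta_l)\le Ck^2$. Then \eqref{mom} follows from
\[
\eta_l^2\le C(1-\cos2\pi\eta_l),\qquad |2\pi\eta_l-\sin2\pi\eta_l|\le C\eta_l^2 .
\]

Let $p$ be a random vector in $Q$, which may depend on $\eta$, and let $\bar p=\E p$. By \eqref{H1} and \eqref{H2},
\begin{align*}
H_u(\zeta+\eta,p)&\ge H_u(\zeta,p)+\nabla_\zeta H_u(\zeta,p)\cdot\eta-CK|\eta|^2\\
&\ge H_u(\zeta,\bar p)+\nabla_pH_u(\zeta,\bar p)\cdot(p-\bar p)+\nabla_\zeta H_u(\zeta,\bar p)\cdot\eta\\
&\qquad+\frac c{2K}|p-\bar p|^2-C|p-\bar p|\,|\eta|-CK|\eta|^2 .
\end{align*}
By Young's inequality the last line is at least $-CK|\eta|^2$. Taking expectations,
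\begin{equation}\label{jensen}
H_u(\zeta,\E p)\le\E H_u(\zeta+\eta,p)+C\delta .
\end{equation}
We apply \eqref{jensen} with $p$ equal to $\nabla_z\varphi$, or to $D_zY$, at the point $\zeta+\eta$. The time derivative enters \eqref{feas} linearly. Hence the first constraint is preserved up to $C\delta$. In case (ii) we obtain it only for $u\in U_k$. It extends to every $u$ by periodic multilinear interpolation in $u$, whose error is at most $CKk^2$ by \eqref{H2}.

The gradient bound is preserved by averaging. Since $\gamma$ is smooth, $\E\gamma(\zeta+\eta)\le\gamma(\zeta)+Ck^2$. Finally, replace the distance in $\beta$ by the distance to a point of $x+\Z^d$ nearest to $z$. This gives a $C^2$ function that lies below $\beta$ and agrees with it at $\zeta$. Its first and second derivatives are bounded by $CK$ on $\zeta+[-1/2,1/2]^{d+1}$. Thus $\E\beta(\zeta+\eta)\ge\beta(\zeta)-C\delta$, and the last constraint is also preserved up to $C\delta$.
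\end{proof}

\section{Solution of the linear programs}
We first show how to evaluate a sum over the controls at many slowly varying arguments.

\begin{lemma}\label{le:butterfly}
For $u\in U_k$ let $w_u>0$ and $b_u\in[-1,1]^{d+1}$, with $|b_u-b_{u'}|_\infty\le C|u-u'|_\infty$. Let
\[
Z(\theta)=\sum_{u\in U_k}w_u\,e^{\theta\cdot b_u}.
\]
Suppose that $\theta^0,\dots,\theta^{N}$ are revealed one at a time and that $|\theta^{j+1}-\theta^j|_1\le1$. For $0<\tau\le1/2$, we can compute $Z(\theta^j)$ and the components of $\nabla Z(\theta^j)$, as each $\theta^j$ is revealed, with errors at most $\tau Z(\theta^j)$. The total cost is $O\big((N+n)\,n^{m-1}\log^c(n/\tau)\big)$.
\end{lemma}
\begin{proof}
For $0\le\ell\le\log_2n$ divide $[0,1)^m$ into dyadic cubes $I$ of side $2^\ell/n$. For each cube we keep a positive measure $w^I$ on $U_k\cap I$. At level $\ell=0$ these are the given weights.

The measures of a level $\ell\ge1$ are rebuilt whenever $j$ is a multiple of $n/2^\ell$, in order of increasing $\ell$. To rebuild $w^I$, let $\hat w$ be the sum of the measures of the $2^m$ children of $I$. By Carath\'eodory's theorem there is a measure $w^I\ge0$, carried by at most $\binom{q+d+1}{d+1}$ points of the support of $\hat w$, such that
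\[
\int e^{\theta^j\cdot b}\,\varpi(b)\,dw^I=\int e^{\theta^j\cdot b}\,\varpi(b)\,d\hat w
\]
for all polynomials $\varpi$ of degree at most $q$. It is found by Gaussian elimination, in a number of operations polynomial in $q$.

Fix one of the vectors $b_u$, $u\in I$, and call it $b_I$. Until the next rebuilding of $w^I$, the measures of the children do not change, and
\[
|(\theta-\theta^j)\cdot(b_u-b_I)|\le\frac n{2^\ell}\cdot C\,\frac{2^\ell}n=C\qquad(u\in I).
\]
Replace the exponential of $(\theta-\theta^j)\cdot(b_u-b_I)$ by its Taylor polynomial of degree $q-1$. We find that the integrals of $e^{\theta\cdot b}$, and of the components of $be^{\theta\cdot b}$, against $w^I$ and against $\hat w$ differ by at most
\[
\tau_q\int e^{\theta\cdot b}\,d\hat w,\qquad \tau_q=2e^{2C}C^q/q!\,.
\]
Summing over cubes and levels, the single measure at the top level gives $Z$ and $\nabla Z$ with errors at most $((1+\tau_q)^{\log_2n}-1)Z$. This is at most $\tau Z$ for some $q=O(\log(n/\tau))$.

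Level $\ell$ has $(n/2^\ell)^m$ cubes and is rebuilt at most $(N+n)2^\ell/n$ times. Since $m\ge1$, the product is at most $(N+n)n^{m-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lp}]
Write $F(\xi)=\max_\alpha(c+G\xi)_\alpha$, where $\alpha=(\nu,u)$ takes $N_0$ values. Let $\bar G$ be the matrix whose row $\alpha$ is the row $i(\nu)$ of $\Lambda^{-1}(I+\sum_l|D_l|)$, with absolute values taken entrywise. Then $|G|\le\bar G$ entrywise, the rows of $\bar G$ sum to one, and none of its columns vanishes.

For a probability vector $\pi$ and $\xi\in\Xi$ we use Sherman's regularizer \cite{Sherman},
\[
\mathcal R(\pi,\xi)=18\sum_\alpha\pi_\alpha\log\pi_\alpha+\pi\cdot\bar G\xi^2,
\]
where $\xi^2$ is taken componentwise. It satisfies $-18\log N_0\le\mathcal R\le1$. It is jointly convex, being a nonnegative combination of the functions $18\pi_\alpha\log\pi_\alpha+\pi_\alpha\xi_i^2$, which are convex for $|\xi_i|\le1$.

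\emph{Step 1. The iteration.} Fix $0<\tau\le1/2$. Take any $\bar\xi_0\in\Xi$ and put $\sigma_0=0$. At step $j\ge1$ define a probability vector $\Pi(\xi)$ and a point $X(\pi)\in\Xi$ by
\begin{align*}
\Pi(\xi)_\alpha&\propto\exp\Big\{\frac1{18}\Big[\frac1\tau\big(c+G((1-\tau)\bar\xi_{j-1}+\tau\xi)\big)-\bar G\xi^2\Big]_\alpha\Big\},\\
X(\pi)_i&=\text{the point of the $i$th interval of $\Xi$ nearest to }\
-\frac{((1-\tau)\sigma_{j-1}+G^T\pi)_i}{2(\bar G^T\pi)_i}.
\end{align*}
The expression in square brackets is $3$-Lipschitz in $\xi$ in the maximum norm. Allowing for the normalization,
\[
|\log\Pi(\xi)-\log\Pi(\xi')|_\infty\le\tfrac13|\xi-\xi'|_\infty .
\]
Now let $\log\pi$ move along a segment with unit speed in the maximum norm. Wherever the quotient defining $X(\pi)_i$ lies in $[-1,1]$, its derivative is at most $1/2+1$ in absolute value. Elsewhere $X(\pi)_i$ is locally constant. Therefore $X\circ\Pi$ is a contraction of $\Xi$ with constant $1/2$. Let $\xi_j$ be its fixed point and $\pi_j=\Pi(\xi_j)$.

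By an \emph{evaluation} at $\xi$ we mean computing the vectors $\bar G^T\pi$ and $G^T\pi$, for $\pi=\Pi(\xi)$, with errors at most $\tau(\bar G^T\pi)_i$ in the $i$th components. The same differentiation shows that an evaluation gives $X(\Pi(\xi))$ with error at most $3\tau$. Note also that the components of $\bar G^T\pi$ sum to one. So $O(\log(1/\tau))$ evaluations, the last of them at $\tilde\xi_j$, give $\tilde\xi_j\in\Xi$ and a vector $\tilde g_j$ with
\begin{equation}\label{inexact}
|\tilde\xi_j-\xi_j|_\infty\le e,\qquad|\tilde g_j-G^T\pi_j|_1\le e,\qquad e=C\tau .
\end{equation}
We then set
\[
\bar\xi_j=(1-\tau)\bar\xi_{j-1}+\tau\tilde\xi_j,\qquad\sigma_j=(1-\tau)\sigma_{j-1}+\tilde g_j .
\]

\emph{Step 2. Convergence.} Define
\[
\Psi_j(\pi,\xi)=-\tau^{-1}\pi\cdot(c+G\bar\xi_j)+\sigma_j\cdot\xi+\mathcal R(\pi,\xi),\qquad\Phi_j=\min\Psi_j .
\]
By \eqref{inexact}, $\Psi_j$ differs by at most $2e$ from the convex function
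\[
(1-\tau)\Psi_{j-1}(\pi,\xi)+\tau\mathcal R(\pi,\xi)-\pi\cdot(c+G\xi_j)+\pi_j\cdot G\xi .
\]
The equations $\pi_j=\Pi(\xi_j)$ and $\xi_j=X(\pi_j)$ say that $(\pi_j,\xi_j)$ minimizes this function in each of its two arguments. As the function is differentiable there, this point is a global minimizer. The bilinear terms cancel at it, and so
\[
\Phi_j\ge(1-\tau)\Phi_{j-1}-18\tau\log N_0-c\cdot\pi_j-2e .
\]
Let $\hat\xi$ minimize $F$ over $\Xi$. Since $\pi_j\cdot G\hat\xi\le F(\hat\xi)-c\cdot\pi_j$, we have
\[
\sigma_j\cdot\hat\xi\le(1-\tau)\sigma_{j-1}\cdot\hat\xi+F(\hat\xi)-c\cdot\pi_j+e .
\]
Subtracting, we see that
\[
\Delta_j:=\tau(\sigma_j\cdot\hat\xi-\Phi_j)-F(\hat\xi)-18\tau\log N_0-3e
\]
satisfies $\Delta_j\le(1-\tau)\Delta_{j-1}$. Moreover $\Delta_0\le F(\bar\xi_0)-F(\hat\xi)\le1$. Taking $\xi=\hat\xi$ and the best vertex $\pi$ of the simplex in the definition of $\Phi_j$ gives $F(\bar\xi_j)\le\tau(\sigma_j\cdot\hat\xi-\Phi_j+1)$. Therefore
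\[
F(\bar\xi_j)\le F(\hat\xi)+\tau(1+18\log N_0)+3e+(1-\tau)^j .
\]
We choose $\tau$ to be a small multiple of $1/(\Lambda\log N_0)$. The required accuracy is then reached after $\tO(n)$ steps, that is, after $N=\tO(n)$ evaluations.

\emph{Step 3. Cost of the evaluations.} For $\alpha=(\nu,u)$ and $i=i(\nu)$ we have
\[
\Pi(\xi)_\alpha\propto e^{-(\bar G\xi^2)_\alpha/18}\;e^{c_{\nu,u}/(18\tau)}\;e^{\theta_i\cdot b_{\nu,u}},\qquad
\theta_i=\frac{\big(D((1-\tau)\bar\xi_{j-1}+\tau\xi)\big)_i}{18\tau\Lambda}.
\]
The first factor depends only on the node $i$, and the second is the same in all the evaluations. From one evaluation to the next, the vector $(1-\tau)\bar\xi_{j-1}+\tau\xi$ changes by at most $\tau$ in the maximum norm. So $\theta_i$ changes by at most one in the norm $|\cdot|_1$.

We may thus apply Lemma~\ref{le:butterfly} for each $\nu$, with $w_u=e^{c_{\nu,u}/(18\tau)}$ and with a small multiple of $\tau$ as tolerance. After normalization, it gives $\sum_u\pi_{\nu,u}$ and $\sum_u\pi_{\nu,u}b_{\nu,u}$ with errors at most $\tau\sum_u\pi_{\nu,u}$. The vectors $\bar G^T\pi$ and $G^T\pi$ are obtained from these sums through the transposes of the circulant matrices $\Lambda^{-1}(I+\sum_l|D_l|)$ and $\Lambda^{-1}D_l$. Their errors are at most $\tau\bar G^T\pi$ componentwise, as required.

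All the circulant products are computed by the FFT. Over the $N$ evaluations they cost $\tO(Nn^{d+1})=\tO(n^{d+2})$ operations. Lemma~\ref{le:butterfly} costs $\tO(n^m)$ for each of the $\tO(n^{d+1})$ indices $\nu$. Since $m\ge1$, the total is $\tO(n^{d+m+1})$.
\end{proof}

\end{document}
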